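# Fundamental domains of nearly least wall area for every permutation group

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting onto a fundamental domain makes any machine learning model invariant under a permutation group $G\le S_n$, away from the walls between the translates of the domain. For every $G$, we determine the least possible area of these walls in the unit cube, up to a factor polynomial in $\log\log|G|$ and independent of $n$. The answer is
$$\Phi(G)=\sup_{q\ge1}\; q\;\mathbb E\sqrt{\log|\mathrm{Stab}_G(y)|},$$
where $y$ is a uniformly random colouring of the coordinates with $q$ colours. Some power of $\log\log|G|$ is necessary in this comparison.

For cyclic shifts the least area is $(\log n)^{1/2+o(1)}$, whereas the usual combinatorial domain has area of order $n$. For row and column permutations of $r\times r$ matrices it is $r^{1/2+o(1)}$, against at least $r^2/\sqrt2$. Our upper bound is an existence result and does not provide an efficient algorithm.

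## 1 Introduction

Suppose we wish to learn a function $\alpha\colon X\to Y$ on the cube $X=(0,1)^n$. A group $G\le S_n$ acts on $X$ by $(g\cdot x)_i=x_{g^{-1}(i)}$, and we know that
$$\alpha(g\cdot x)=\alpha(x)\quad\text{for all }x\in X,\ g\in G.$$
For instance, the coordinates might be the pixels of an image whose label is unaffected by translation.

Aslan, Platt and Sheard (2022) build in this symmetry by moving each input into a *fundamental domain* $\mathcal F$ before the model sees it. On each translate $g\cdot\mathcal F$ the projection is a single isometry, so the geometry of the data is preserved. Its defects are confined to the *walls* between translates. There it can jump, and it can fail to be invariant.

A group has many fundamental domains, so we ask how small the walls can be made and which property of $G$ decides this.

### 1.1 Previous work

Aslan, Platt and Sheard construct a combinatorial domain for every permutation group from a stabiliser chain, and they also use Dirichlet domains. They single out the boundary as the weak point of the method, but do not estimate its size. Verschae, Villagra and von Niederhäusern (2023) study polyhedral fundamental domains with few facets.

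In machine learning such projections are now usually called canonicalisations (Kaba et al., 2023). Dym, Lawrence and Siegel (2024) show that for several common actions no canonicalisation is continuous. Sverdlov et al. (2026) show how discontinuities harm generalisation.

For the lattice $\mathbb Z^n$, the corresponding question is the cubical foam problem. Kindler, O'Donnell, Rao and Wigderson (2008) construct a tile with the optimal surface area $O(\sqrt n)$; see also Alon and Klartag (2009). Braverman and Minzer (2021) solve the version in which the tile must be symmetric under coordinate permutations. A lattice acts in the same way near every point. A permutation group has fixed points, and the approximate symmetries of an input vary with the input and the scale. We know of no published estimate of the optimal area for a general permutation group.

### 1.2 Our contribution

We prove that the least wall area is governed by the symmetries that remain when a random input is quantised. If rounding the coordinates to $q$ levels leaves a stabiliser $H$, the corresponding grid cube must contain wall area at least of order $q\sqrt{\log|H|}$ per unit volume. This is a short consequence of isoperimetry. Our main result is the converse: for every permutation group, the best such lower bound is attained up to a factor polynomial in $\log\log|G|$.

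We borrow several tools.

- Covering space by successive random level sets is the method of Kindler et al., based on the correlated sampling of Holenstein (2009).
- Bounding a gradient by an entropy follows Bakry and Ledoux (1996). Our version uses the argument of Impagliazzo, Moore and Russell (2014).
- Our decomposition of the coordinates by density is the principal partition of a submodular function (Fujishige, 2005). Kempe, Pyber and Shalev (2007) prove related counts of permutations with small support.
- The treatment of linked alternating groups follows Scott (1980) and Babai (2016).

The main new step is a comparison between the *approximate* symmetries of a random vector and the *exact* symmetries of a random colouring.

Section 2 states the theorem and describes the construction. Section 3 evaluates the formula for several actions used in machine learning. The proofs of the results in Section 2 are in the appendices.

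## 2 Mathematical approach

Throughout, $G\le S_n$ is non-trivial, $\log$ has base 2, and $L=\log|G|$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.1 Fundamental domains and their walls

**Definition 2.1.** A *fundamental domain* is an open connected set $\mathcal F\subset X$ whose translates are pairwise disjoint and have closures covering $X$. Its *walls* are the set $X\setminus G\cdot\mathcal F$, and its *wall area* is the $(n-1)$-dimensional Hausdorff measure of that set. We write $A(G)$ for the infimum of the wall area over all fundamental domains.

**Example 2.2.** If $G$ is transitive, the combinatorial projection starts by moving the smallest coordinate to a fixed position. Every point whose minimum is attained twice therefore lies on a wall. These points have area
$$\binom n2\sqrt2\int_0^1(1-t)^{n-2}\,dt=\frac n{\sqrt2}.$$

**Remark 2.3.** Wall area controls sensitivity to noise. Let $x$ be uniform in $X$ and let $\xi$ be an independent standard Gaussian vector. The segment from $x$ to $x+\varepsilon\xi$ meets piecewise smooth walls of area $a$ with probability at most $\varepsilon a$. This follows by integrating $\varepsilon\,\mathbb E|\langle\xi,\nu\rangle|$ over the walls, where $\nu$ is the unit normal. We count all walls, including the mirrors of transpositions in $G$, across which a projection can be continuous.

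### 2.2 Random colourings

**Definition 2.4.** For each integer $q\ge1$, let $y_q$ be uniform in $\{1,\dots,q\}^n$, and set
$$\Phi(G)=\sup_{q\ge1}\;q\;\mathbb E\sqrt{\log|\mathrm{Stab}_G(y_q)|}.$$

Taking $q=1$ gives $\Phi(G)\ge\sqrt L$. If $G$ contains $T$ transpositions, then $y_q$ has a non-trivial stabiliser with probability at least $T/q-T^2/q^2$. Letting $q\to\infty$ gives $\Phi(G)\ge T$.

We prove the following in Appendix A.

**Theorem 2.5.** *For every $n$ and every non-trivial $G\le S_n$ acting on the unit cube,*
$$\Phi(G)\;\lesssim\;A(G)\;\lesssim\;\Phi(G)\,(\log 2L)^9,\qquad\text{where }L=\log|G|.$$
*In addition, $A(G)\lesssim(L\log 2L)^2$. Both upper bounds are achieved by fundamental domains with piecewise smooth walls.*

Since $\Phi(G)\ge\sqrt L$, it follows that $A(G)=\Phi(G)^{1+o(1)}$ as $|G|\to\infty$, uniformly in $n$. We have not optimised the exponent 9, but Appendix B shows that it cannot be less than $1/2$.

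**Proposition 2.6.** *Let $G\le S_{4k}$ be generated by $k$ double transpositions with disjoint supports. Then $\Phi(G)=\sqrt k$ and $A(G)\gtrsim\sqrt{k\log k}$.*

### 2.3 Building the domain

We attach to each input $x$ a random *record*, consisting mainly of rounded values of some of its coordinates. The record is chosen so that two different points in one orbit cannot both produce it. Such a rule yields a fundamental domain. A record with $h$ bits of entropy, read at precision $\delta$, contributes wall area $O(\sqrt h/\delta)$.

The first part of the record has constant precision. It typically confines the remaining ambiguity to $O(L\log 2L)$ coordinates. We then repeatedly halve the mesh, each time recording only those coordinates that some approximate symmetry still moves. Any ambiguity left at the end is resolved by sorting.

The difficulty is to bound the number of coordinates recorded. Approximate symmetries do not form a group, because errors accumulate under composition. We show that, for a random input, the group they generate has small orbits outside a set on which exact symmetries of colourings are already plentiful. Errors cannot accumulate far along a small orbit, and this gives the comparison with $\Phi(G)$.

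## 3 Examples and results

Table 1 compares the optimum with the combinatorial domain of Aslan, Platt and Sheard. In the calculations we use that a permutation moving $s$ coordinates fixes $y_q$ with probability at most $q^{-s/2}$.

| Action | Order of $\Phi(G)$ | $A(G)$ | Combinatorial domain |
|---|---|---|---|
| Cyclic shifts of $n$ coordinates | $\sqrt{\log n}$ | $(\log n)^{1/2+o(1)}$ | $n/\sqrt2$ |
| Rows and columns of $r\times r$ matrices | $\sqrt{r\log r}$ | $r^{1/2+o(1)}$ | $\gtrsim r^2$ |
| Weighted graphs on $r$ vertices | $\sqrt{r\log r}$ | $r^{1/2+o(1)}$ | $\gtrsim r^2$ |
| $r$ points in fixed dimension $d\ge2$ | $r^{1/2+1/d}$ | $r^{1/2+1/d+o(1)}$ | $\sqrt2\binom r2$ |

*Table 1. Wall areas in the unit cube. In the last row the combinatorial projection sorts the points by their first coordinate.*

### 3.1 Translations

A non-trivial cyclic shift moves all $n$ coordinates. For $n\ge8$ and $q\ge2$, the stabiliser of $y_q$ is therefore non-trivial with probability at most $nq^{-n/2}\le1/q$. Hence $\Phi(G)=\sqrt{\log n}$. The same calculation applies to translations of periodic images.

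### 3.2 Matrices and graphs

An element that moves $k$ rows and columns in total, or $k$ vertices, moves at least $k(r-2)/2$ coordinates. There are at most $(2r^2)^k$ such elements. For large $r$ and all $q\ge2$, the probability of a non-trivial stabiliser is at most
$$\sum_{k\ge2}\big(2r^2q^{-(r-2)/4}\big)^k\le 1/q.$$
Again $\Phi(G)=\sqrt{\log|G|}$.

### 3.3 Point clouds

Here an intermediate value of $q$ dominates. A colouring divides the $r$ points into at most $q^d$ classes, of sizes $r_a$, and $\log|\mathrm{Stab}_G(y_q)|=\sum_a\log r_a!$.

For $q=\lfloor(r/2)^{1/d}\rfloor$, this sum is at least $\sum_a(r_a-1)\ge r/2$. For every $q$, Jensen's inequality bounds its mean by $r\log(1+rq^{-d})$. When $d\ge2$ we have $\log(1+t)=O_d(t^{2/d})$, so $\Phi(G)$ has order $r^{1/2+1/d}$.

## 4 Conclusion

For permutation actions on the unit cube, the least wall area of a fundamental domain is determined by the stabilisers of random colourings, up to a factor polynomial in $\log\log|G|$. It lies between $(\log|G|)^{1/2}$ and $(\log|G|)^{2+o(1)}$, up to constants, however large the input dimension is.

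For several standard actions the optimum is far below the area of the combinatorial domain. Our construction may need exponentially many random pieces. It remains open for which groups a nearly optimal projection can also be evaluated efficiently.

## A Proof of Theorem 2.5

Section A.1 proves the lower bound. Sections A.2 and A.3 turn random records into fundamental domains and bound their area. Sections A.4–A.6 contain the group theory, ending with Proposition A.7. Section A.7 defines the records.

We write $\|\cdot\|$ for the maximum norm and $\operatorname{supp}g$ for the set of coordinates moved by $g$. For a permutation group $H$, let $H[W]$ be the subgroup of elements supported in $W$.

Fix a sufficiently large absolute constant $\lambda_0$. Let $\lambda$ be the least integer at least $\lambda_0$ with $\lambda\ge100\ln(4\lambda L)$, and put $n_1=\lambda L$. Then
$$\lambda\lesssim\log 2L,\qquad 4n_1\le e^{\lambda/100}.$$

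### A.1 The lower bound

We use basic facts about sets of finite perimeter (Ambrosio, Fusco and Pallara, 2000) and the isoperimetric inequality in a cube (Barthe and Maurey, 2000). The latter says that if $E$ occupies a fraction $v\le1/2$ of an open cube of side $\ell$, then its perimeter inside the cube is
$$\gtrsim\ \ell^{-1}\operatorname{vol}(E)\sqrt{\log(1/v)}.\tag{1}$$

Let $\mathcal F$ have finite wall area. Its translates have finite perimeter and cover $X$ up to a null set. Their perimeters sum to at most twice the wall area, since a point lies in the reduced boundaries of at most two disjoint sets.

Divide $X$ into cubes $Q_y$ of side $1/q$, indexed by colourings $y$. The group $H=\mathrm{Stab}_G(y)$ preserves $Q_y$, so each translate of $\mathcal F$ occupies a fraction at most $1/|H|$ of it. By (1), the perimeters inside $Q_y$ sum to $\gtrsim q\operatorname{vol}(Q_y)\sqrt{\log|H|}$. Summing over $y$ and taking the supremum over $q$ gives $A(G)\gtrsim\Phi(G)$.

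### A.2 From records to fundamental domains

When $n=2$, the domain $\{x_1<x_2\}$ proves both upper bounds. Assume from now on that $n\ge3$. In the next lemma, $f_z(x)$ represents the probability that $x$ produces the record $z$.

**Lemma A.1.** *Let $(f_z)$ be a finite family of non-negative, Lipschitz, semialgebraic functions on $X$ with sum 1. Suppose each $z$ has a set of coordinates $R_z$ such that*
$$f_z(x)>0\ \text{ and }\ f_z(g\cdot x)>0\quad\Longrightarrow\quad\operatorname{supp}g\subset R_z.\tag{2}$$
*Then there is a fundamental domain with piecewise smooth walls of area at most $1+I_1+4I_2$, where*
$$I_1=\sum_z\int_X|\nabla f_z|,\qquad I_2=\sum_z\ \sum_{\substack{i,i'\in R_z\\ i<i'}}\ \int_{X\cap\{x_i=x_{i'}\}}f_z .$$

*Proof.* Let $Z$ be the set of pairs $(z,\sigma)$, where $\sigma$ is an ordering of $R_z$. For $k=1,\dots,k_0$, draw $(z,\sigma,\tau)$ independently and uniformly from $Z\times(0,1)$. Let $A_k$ be the open set where $f_z>\tau$ and the coordinates in $R_z$ increase strictly in the order $\sigma$.

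By (2), the translates of $A_k$ are disjoint. A point with distinct coordinates therefore lies in $G\cdot A_k$ with probability exactly $p=|G|/|Z|$.

Let $\mathcal F_0\subset X$ be the combinatorial domain. Its walls lie in the union $\mathcal T$ of the hyperplanes $x_i=x_{i'}$. Define
$$D=\bigcup_{k\le k_0}\Big(A_k\setminus\bigcup_{k'<k}G\cdot\overline{A_{k'}}\Big)\ \cup\ \Big(\mathcal F_0\setminus\bigcup_{k\le k_0}G\cdot\overline{A_k}\Big).$$
This set is open and semialgebraic, with disjoint translates. We bound the expected area of $X\setminus G\cdot D$.

*Walls outside $\mathcal T$.* A wall point here lies, for some $k$, in a translate of the level-set part of $\partial A_k$ and in no earlier $G\cdot A_{k'}$. By independence and the coarea formula, the expected area is at most
$$\sum_{k\ge1}(1-p)^{k-1}\frac{|G|}{|Z|}\,I_1=I_1.$$

*Walls inside $\mathcal T$.* It suffices to consider a point $x$ with exactly one pair of equal coordinates. Let $\rho(x)$ be the average over $g\in G$ of $\sum_z f_z(g\cdot x)$, with the sum restricted to those $z$ for which $R_z$ contains the equal pair of $g\cdot x$. Then $\int_{\mathcal T}\rho=I_2$.

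In each round, $x$ lies in $G\cdot A_k$ with probability $p(1-\rho)$, and in $G\cdot\partial A_k$ with probability at most $2p\rho$. If $\rho\le1/2$, it becomes a wall point with probability at most $4\rho+(1-p/2)^{k_0}$. The same bound is trivial if $\rho>1/2$.

Thus, for large $k_0$, some outcome $D$ has wall area at most $\frac12+I_1+4I_2$.

*Making the domain connected.* Let $X_0\subset X$ be an open chamber of the subgroup generated by the transpositions in $G$. The set $D$ avoids all mirrors, so we can translate each of its finitely many components into $X_0$. This does not change the walls.

The points of $X_0$ with non-trivial stabiliser have codimension at least two, so their complement is connected. Join the components of $D$ by finitely many smooth arcs in this complement. Since $n\ge3$, general position makes all translates of these arcs disjoint, and makes them cross the walls transversally at finitely many smooth points.

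Add thin open tubes around the arcs to $D$, and remove the closures of all other translates of these tubes. Drilling sufficiently thin tubes does not disconnect any component, and the added area tends to zero with their radius. The result is the required fundamental domain. ∎

### A.3 Smooth rounding

Suppose $1/\delta$ is an integer, and put $\theta(u)=3u^2-2u^3$. We define a random *$\delta$-rounding* $\tilde x$ of $x$ independently in each coordinate. If $x_i=(a+u)\delta$, with $a$ an integer and $0\le u<1$, then $\tilde x_i=(a+1)\delta$ with probability $\theta(u)$, and $\tilde x_i=a\delta$ otherwise. Every possible outcome satisfies $\|\tilde x-x\|<\delta$.

**Lemma A.2.** *Let $E$ be a set of grid points, $f(x)=\mathbb P(\tilde x\in E\mid x)$ and $p=\int_Xf$. Then*
$$\int_X|\nabla f|\lesssim\delta^{-1}\,p\sqrt{\ln(1/p)}.$$

*Proof.* Fix all coordinates but the $i$th, and fix the grid interval containing $x_i$. Then $f=(1-\theta)\alpha+\theta\beta$ for constants $\alpha,\beta\ge0$, which we may assume are not both zero. We have $(\theta')^2\le12\,\theta(1-\theta)$ and $\theta(1-\theta)(\alpha+\beta)\le f\le\alpha+\beta$. Hence
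$$\frac{(\partial_if)^2}{f}\le\frac{12}{\delta^2}\,\frac{(\beta-\alpha)^2}{\alpha+\beta}.$$

Conditioning on $\tilde x\in E$ changes the probability of rounding coordinate $i$ upwards by $\Delta_i=\theta(1-\theta)(\beta-\alpha)/f$. Therefore
$$f\Delta_i^2\ge\theta^2(1-\theta)^2\,\frac{(\beta-\alpha)^2}{\alpha+\beta}.$$
Integrating both estimates gives $\int_X(\partial_if)^2/f\lesssim\delta^{-2}\int_Xf\Delta_i^2$.

The conditional law of $\tilde x$ has relative entropy $\ln(1/f)$ with respect to its original product law. Superadditivity of relative entropy and Pinsker's inequality give $2\sum_i\Delta_i^2\le\ln(1/f)$. By concavity,
$$\int_X\frac{|\nabla f|^2}{f}\lesssim\delta^{-2}\int_Xf\ln(1/f)\le\delta^{-2}p\ln(1/p).$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.4 Dense cores

For $\beta>0$, call a permutation group $H$ *$\beta$-sparse* if $\log|H[W]|\le\beta|W|$ for every set $W$. Subgroups inherit this property.

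**Lemma A.3.** *There is a unique largest set $U=U(H,\beta)$ maximising $\log|H[U]|-\beta|U|$. It is $H$-invariant, it grows as $\beta$ decreases, and it satisfies $\log|H[U]|\ge\beta|U|$. The group induced by $H$ outside $U$ is $\beta$-sparse.*

*Proof.* The inequality $|H[U\cup W]|\ge|H[U]|\,|H[W]|/|H[U\cap W]|$ shows that the objective is supermodular. Consequently, for $\beta'\le\beta$, the union of a maximiser for $\beta$ and a maximiser for $\beta'$ is a maximiser for $\beta'$. This gives uniqueness, invariance and monotonicity.

The remaining claims follow by comparing $U$ with $\emptyset$ and with $U\cup W$, for $W$ disjoint from $U$. ∎

We call $U(H,\beta)$ the *dense core*. If $H$ is transitive of degree $m$ and $\log|H|\le\beta m$, then invariance shows that the maximum is zero, so $H$ is $\beta$-sparse.

**Lemma A.4.** *Suppose $H$ is $(1/\mu)$-sparse and $\log|H|\le L$. Then each non-identity element moves at least $\mu$ points, and at most $2(4L)^{2s/\mu}$ elements move at most $s$ points.*

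*Proof.* For the first claim, apply sparsity to $W=\operatorname{supp}g$.

For the second, let $w_i$ be the fraction of the elements being counted that move $i$. Number the points so that $w_i$ is non-decreasing. Let $d_i$ be the size of the orbit of $i$ under the pointwise stabiliser of the earlier points.

By sparsity, the sum of $\log d_i$ over any final segment is at most $1/\mu$ times its length. Summation by parts gives
$$\sum_iw_i\log d_i\le\frac1\mu\sum_iw_i\le\frac s\mu.$$
So at least half of the elements being counted satisfy $\sum_{i\in\operatorname{supp}g}\log d_i\le u$, where $u=2s/\mu$.

At most $L$ points have $d_i>1$, and their images determine $g$. For the elements just selected, there are at most $(L+1)^u$ choices of which of these points move, and then at most $2^u$ choices of their images. ∎

**Lemma A.5.** *Let $H\le G$ and $\mu\ge100\ln(4L)$. There is a random set of coordinates $B$, with $\mathbb E|B|\le2\mu L$, having the following property. Let $x$ be independent of $B$ and uniform in an axis-parallel cube of side $\ell$. With probability at least $1-e^{-\mu/10}$, every $g\in H$ satisfying*
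$$|(g\cdot x)_i-x_i|\le\ell/4\quad\text{for all }i\in B\tag{3}$$
*is supported in $U(H,1/\mu)$.*

*Proof.* Put $V_k=U(H,1/(2^k\mu))$. These sets increase and eventually support all of $H$. Let $H_k$ be the group induced by $H[V_{k+1}]$ on the layer $W_k=V_{k+1}\setminus V_k$.

This group is $1/(2^k\mu)$-sparse. The maximising property of $V_{k+1}$ gives $|W_k|\le2^{k+1}\mu\log|H_k|$. Since $\sum_k\log|H_k|\le L$, at most $L$ layers are non-empty. Put each point of $W_k$ into $B$ independently with probability $2^{-k}$. Then $\mathbb E|B|\le2\mu L$.

An element $h\in H_k$ moving $s$ points has at least $s/3$ disjoint pairs $(i,h^{-1}(i))$ of distinct points. These pairs violate (3) independently, each with probability at least $2^{-k-1}$.

Any $g$ not supported in $V_0$ induces a non-identity element of some $H_k$. Group these elements according to $v=\lfloor s/(2^k\mu)\rfloor\ge1$. By Lemma A.4, the failure probability is at most
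$$L\sum_{v\ge1}2(4L)^{2(v+1)}e^{-v\mu/6}\le e^{-\mu/10}.\qquad∎$$

### A.5 Approximate symmetries have small orbits

Call $g$ a *$\delta$-symmetry* of $x$ if $\|g\cdot x-x\|\le\delta$. A group of degree $m$ is a *giant* if it contains $A_m$. We need three facts.

- **(F1)** A primitive group of degree $m$ that is not a giant has order less than $50m^{\sqrt m}$ (Maróti, 2002).
- **(F2)** Suppose a group acts as a giant of degree $m\ge7$. Each normal subgroup acts trivially or as a giant. An intersection of normal subgroups acting as giants also acts as a giant, because $[M,M']\le M\cap M'$ and $A_m$ is perfect.
- **(F3)** Fix a forest with $k$ edges on the coordinates. For uniform $x$, the probability that $|x_i-x_{i'}|\le\delta$ along every edge is at most $(2\delta)^k$.

**Lemma A.6.** *Let $K$ have degree at most $n_1$, with $\log|K|\le L$. Suppose $K$ is $\log(2q)$-sparse for an integer $q\ge1$, and $\delta\le1/(q\lambda^5)$. For uniform $x$, with probability at least $1-e^{-\lambda/2}$, the $\delta$-symmetries of $x$ in $K$ generate a group whose orbits all have fewer than $\lambda^4$ points.*

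*Proof.* We construct a descending chain of subgroups that does not depend on $x$, starting from $\Gamma=K$. Each step replaces $\Gamma$ by a proper subgroup which, except with probability $e^{-\lambda}$, contains all $\delta$-symmetries in $\Gamma$. There can be at most $L$ steps.

On each $\Gamma$-orbit with at least $\lambda$ points, choose a maximal chain of block systems. Call its smallest blocks of size at least $\lambda$ *clouds*, and the blocks one level below *cells*. Each cell has fewer than $\lambda$ points, and the stabiliser of a cloud acts primitively on its cells.

Call an orbit *large* if its clouds have $m>\lambda^3$ cells each. All other orbits are *small*.

*Step 1: a small orbit has more than one cloud.* Its clouds have between $\lambda$ and $\lambda^4$ points. Sum (F3) over all bijections between distinct clouds. The probability that a $\delta$-symmetry moves a cloud is at most $n_1^2(2\lambda^4\delta)^\lambda\le e^{-\lambda}$. Replace $\Gamma$ by the kernel of its action on these clouds.

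*Step 2: a large orbit has $M$ cells, on which $\Gamma$ induces a group of order at most $2^{M/\lambda}$.* The induced group is transitive, and hence $(1/\lambda)$-sparse.

Consider a permutation moving $s$ cells, drawn as arrows from cells to their images. Deleting one arrow from each cycle leaves at least $s/2$ arrows. Fix a point in the tail of each remaining arrow. Its image has at most $\lambda$ possibilities, and the resulting pairs form a forest. By Lemma A.4 and (F3), some $\delta$-symmetry moves a cell with probability at most
$$\sum_{s\ge\lambda}2(4L)^{2s/\lambda}(2\lambda\delta)^{s/2}\le e^{-\lambda}.$$
Replace $\Gamma$ by the kernel of its action on these cells.

*The structure when neither step applies.* In a large orbit, each cloud stabiliser acts as a giant on its cells. Otherwise, if there are $c$ clouds, (F1) would bound the order of the action on cells by $(50m^{\sqrt m}n_1)^c\le2^{cm/\lambda}$.

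Let $N\trianglelefteq\Gamma$ be the subgroup preserving every cloud. If there is a large orbit, choose one, $O$, with the greatest number $c$ of clouds.

**Claim 1.** *$N$ acts as a giant on the cells of each cloud of $O$.*

Let $O'$ be any large orbit. The normal subgroup preserving all clouds of $O$ and $O'$ has index at most $n_1^{2c}<2^{cm/\lambda}$, where $m$ refers to $O$. Since Step 2 does not apply, this subgroup moves some cell of $O$. By normality and (F2), it acts as a giant in every cloud of $O$. Intersecting over $O'$ and using (F2) proves the claim.

Consider the clouds of large orbits in which $N$ acts as a giant. Call two of them *linked* if the actions of $N$ on their cells have the same kernel. Every isomorphism between giants of degree at least 7 is induced by a unique bijection. Thus the union of a class of linked clouds splits into $m$ *atoms*, each containing one cell from every cloud in the class. The group $\Gamma$ permutes the classes and their atoms.

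**Claim 2.** *If each atom of a class has $d$ points, then $m\le(6q)^d$.*

Fix a cloud $C$ in the class. We show that the pointwise stabiliser in $N$ of any small orbit, or of any cloud of a large orbit outside the class, still acts as a giant on the cells of $C$.

For a small orbit, the induced group has no section $A_m$, because it lies in a wreath product of symmetric groups of degree at most $\lambda^3$. So (F2) gives the assertion.

Now take a cloud $C'$ of a large orbit outside the class. The action of $N$ on its cells is trivial or a giant, and proper quotients of giants have order at most two. Since $C'$ is not linked to $C$, the kernel of this action is non-trivial on the cells of $C$, and so acts there as a giant. Its orbits in $C'$ have fewer than $\lambda$ points, so passing to the pointwise stabiliser of $C'$ preserves the giant action.

By (F2), the subgroup supported on the class acts as a giant on its atoms. Sparsity gives $(m/3)^m\le m!/2\le(2q)^{md}$, proving the claim.

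Given $C$, we now *mark* some clouds in its class, including $C$. If an atom has fewer than $\lambda$ points, mark all the clouds. Otherwise, mark enough that each atom contains between $\lambda$ and $2\lambda$ marked points. From now on, $d$ denotes the number of marked points in an atom. Claim 2 and the bound $m\le n_1\le6^\lambda$ give, in both cases,
$$1\le d\le2\lambda,\qquad m\le(6q)^d.\tag{4}$$
Put $\eta=12q\lambda\delta\le12\lambda^{-4}$.

*Step 3: $c>1$.* Suppose $g$ moves a cloud $C$ of $O$. Draw an arrow from each atom in the class of $C$ to its image, and delete one arrow from every cycle, including loops. If $k$ arrows remain and $f$ atoms are fixed, then $k+f\ge m/2$.

Take the pair $(i,g(i))$ for every marked point $i$ in the tail of a remaining arrow. Also take this pair for one predetermined point of $C$ in each fixed atom; that point moves because $C$ does. These $kd+f$ pairs form a forest.

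We count the possible forests. There are at most $n_1^{2\lambda+1}$ choices of $C$ and the images of its marked clouds. There are at most $3^m$ choices of the tails and the fixed atoms, and $m^k$ choices of the heads. These choices determine all the relevant image cells, leaving at most $\lambda^{kd+f}$ choices of image points.

By (4), $m^k(2\lambda\delta)^{kd+f}\le\eta^{m/2}$. Hence (F3) bounds the probability that a $\delta$-symmetry moves a cloud of $O$ by
$$n_1^{2\lambda+1}\,3^m\eta^{m/2}\le e^{-\lambda}.$$
Replace $\Gamma$ by the kernel of its action on these clouds.

*The end of the chain.* When no step applies, every small orbit has fewer than $\lambda^4$ points. Every large orbit is a single cloud, on whose cells $\Gamma=N$ acts as a giant.

Suppose the $\delta$-symmetries generate a group with an orbit of more than $\lambda$ atoms. Then there is a tree on atoms with $\lambda$ edges, each realised by a $\delta$-symmetry. For a given class there are at most $(em)^{\lambda+1}$ trees of this size. Each edge gives one of at most $\lambda^d$ bijections between marked points, and together these bijections form a forest.

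By (F3) and (4), the probability is at most $en_1^2(e\eta)^\lambda\le e^{-\lambda}$. Outside this event, the generated group has orbits of size at most $\lambda^2$ within every large orbit.

The total failure probability is at most $(L+1)e^{-\lambda}\le e^{-\lambda/2}$. ∎

### A.6 Comparing approximate and exact symmetries

Put $U_0=U(G,1/\lambda)$ and $K=G[U_0]$, so that $|U_0|\le n_1$. Let $H(\delta)$ be the group generated by the $\delta$-symmetries of $x$ in $K$, and let $S(\delta)$ be the set of coordinates it moves. Set $J=\lceil4\log n_1\rceil$ and write $\Phi=\Phi(G)$.

**Proposition A.7.** *For uniform $x\in X$ and $0\le j\le J$,*
$$2^j\,\mathbb E\sqrt{|S(2^{-j})|}\lesssim\lambda^7\Phi.$$

*Proof.* Let $b$ be the maximum of the left-hand side over $j$. Put $\kappa=(32\lambda)^2$ and $\delta=16\cdot2^{-j}$.

If $\delta>1/(\kappa\lambda^4)$, the left-hand side is at most $16\kappa\lambda^4\sqrt{\lambda L}\lesssim\lambda^7\Phi$. We may therefore assume that
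$$q=\lfloor1/(\kappa\lambda^4\delta)\rfloor\ge1.$$

*From support to group order.* Condition on the grid cube of side $\delta/4$ containing $x$. Let $H^\circ$ be generated by the $(\delta/2)$-symmetries in $K$ of its centre. The triangle inequality gives $H(\delta/16)\le H^\circ\le H(\delta)$.

Apply Lemma A.5 to $H^\circ$, with $\mu=\lambda$ and $\ell=\delta/4$. Except with probability $e^{-\lambda/10}$, we obtain $S(\delta/16)\subset U(H^\circ,1/\lambda)$, and so
$$|S(\delta/16)|\le\lambda\log|H(\delta)|.\tag{5}$$

*The dense part.* Let $V=U(K,\log 2q)$. Every $q$-colouring has a stabiliser in $K[V]$ of order at least $|K[V]|/q^{|V|}\ge2^{|V|}$. Therefore
$$\sqrt{|V|}\le\Phi/q.\tag{6}$$

*The sparse part.* Apply Lemma A.6 to the action of $K$ on $U_0\setminus V$. Except with probability $e^{-\lambda/2}$, every orbit of $H(\delta)$ outside $V$ has fewer than $\lambda^4$ points. The values of $x$ on such an orbit lie in an interval of length $\lambda^4\delta$.

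Choose $u$ uniformly in $[0,1]$, independently of $x$, and define
$$y_i=1+\big\lfloor q\,\big((x_i+u)\bmod1\big)\big\rfloor.$$
Then $y$ is a uniformly random $q$-colouring. Given $x$, each of the orbits just described fails to be monochromatic with probability at most $q\lambda^4\delta\le1/\kappa$. If $V'$ is the union of those that fail, then
$$\mathbb E_u|V'|\le|S(\delta)|/\kappa.\tag{7}$$

The pointwise stabiliser of $V\cup V'$ in $H(\delta)$ fixes $y$. Since $\log n_1\le\lambda$,
$$\log|H(\delta)|\le\log|\mathrm{Stab}_G(y)|+\lambda|V|+\lambda|V'|.\tag{8}$$

*Combining the estimates.* Substitute (8) into (5), take square roots, and use (6), (7) and Jensen's inequality. This gives
$$\mathbb E\sqrt{|S(\delta/16)|}\le\frac{2\lambda\Phi}{q}+\frac1{32}\,\mathbb E\sqrt{|S(\delta)|}+2\sqrt{n_1}\,e^{-\lambda/10}.$$
Multiply by $2^j=16/\delta$. The first term becomes $O(\lambda^7\Phi)$, the second is at most $b/2$, and the third is at most 1. Hence $b\le O(\lambda^7\Phi)+b/2$, as required. ∎

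### A.7 Completing the proof

The record has a coarse part and $J+1$ fine parts, generated independently given $x$.

**The coarse part.** For $t\ge0$, put $U_t=U(G,1/(2^t\lambda))$, stopping when $U_t$ supports all of $G$. Then $|U_t|\le2^t\lambda L$. Draw independent sets $B_t$ from Lemma A.5, with $H=G$ and $\mu=2^t\lambda$.

Let $\tilde x$ be a $(1/12)$-rounding of $x$. Say that $t$ *succeeds* if every $g\in G$ satisfying $|(g\cdot\tilde x)_i-\tilde x_i|\le1/12$ on $B_t$ is supported in $U_t$. The last index always succeeds. Record all the sets $B_t$, the first successful index $t_*$, and the restriction of $\tilde x$ to $B_{t_*}$.

If $t$ fails, some $g$ not supported in $U_t$ satisfies $|(g\cdot x)_i-x_i|\le1/4$ on $B_t$. For uniform $x$, Lemma A.5 therefore gives
$$\mathbb P(t\text{ fails})\le e^{-2^t\lambda/10}.\tag{9}$$

**The fine parts.** For $0\le j\le J$, let $\delta_j=2^{-j}$ and take a $\delta_j$-rounding $\tilde x^j$. Let $S^j$ be the union of the supports of its $6\delta_j$-symmetries in $K$. Record $S^j$ and the restriction of $\tilde x^j$ to $S^j$. Each of these symmetries is an $8\delta_j$-symmetry of $x$, so $S^j\subset S(8\delta_j)$.

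Let $f_z(x)$ be the probability of the complete record $z$. It is continuous and piecewise polynomial. Set $R_z=S^J$ if $t_*=0$, and $R_z=U_{t_*}$ otherwise.

**Checking (2).** Suppose that $x$ and $g\cdot x$ can both produce $z$, using coarse roundings $\tilde x$ and $\tilde x'$. The grid points $g\cdot\tilde x$ and $\tilde x'$ are less than $2/12$ apart, and hence at most $1/12$ apart. Since $\tilde x'=\tilde x$ on $B_{t_*}$, success gives $\operatorname{supp}g\subset U_{t_*}$. This proves (2) when $t_*>0$.

If $t_*=0$, then $g\in K$. Suppose $\|g\cdot x-x\|\le4\delta_j$, as is true for $j=0$. Then $g$ is a $6\delta_j$-symmetry of $\tilde x^j$, so $\operatorname{supp}g\subset S^j$. On $S^j$, both $x$ and $g\cdot x$ are within $\delta_j$ of the recorded values. Thus $\|g\cdot x-x\|\le2\delta_j=4\delta_{j+1}$. By induction, $\operatorname{supp}g\subset S^J$.

**Bounding $I_1$.** By independence and the product rule, $I_1$ is at most the sum of the corresponding quantities for the separate parts.

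For the coarse part, condition on the sets $B_t$, whose law does not depend on $x$. The conditional entropy of the rest of this part is
$$\lesssim\mathbb E\big(1+t_*+|B_{t_*}|\big)\lesssim\lambda L.$$
Here we used (9) and the independence of $B_t$ from the failure of $t-1$. By Lemma A.2 and Jensen's inequality, the coarse part contributes $O(\sqrt{\lambda L})$.

For the $j$th fine part, put $M=4^J$. There are at most $M^s$ records with $|S^j|=s$. The gradient for the empty record is minus the sum of the others, so we may omit it at the cost of a factor of two.

Let $p$ denote the probability of a record when $x$ is uniform. If $p\ge M^{-4s}$, then $\ln(1/p)\lesssim\lambda s$. The remaining non-empty records satisfy
$$\sum p\sqrt{\ln(1/p)}\le\sum\sqrt p\le\sum_{s\ge1}M^{-s}\le2/M.$$
By Lemma A.2, this part contributes
$$\lesssim1+2^j\sqrt\lambda\;\mathbb E\sqrt{|S(8\delta_j)|}\lesssim\lambda^{15/2}\Phi.$$
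The last step is Proposition A.7, with $S(\delta)=S(1)$ for $\delta\ge1$. Since $J\lesssim\lambda$, we obtain $I_1\lesssim\lambda^9\Phi$.

**Bounding $I_2$.** We have
$$I_2=\sqrt2\sum_{i<i'}\mathbb P\big(i,i'\in R_z\mid x_i=x_{i'}\big).$$

For uniform $x$, every pair of values of $(\tilde x_i,\tilde x_{i'})$ has probability at least $24^{-2}$. Conditioning on $x_i=x_{i'}$ therefore increases the probability of any event concerning the coarse part by at most a constant factor. By (9), the records with $t_*>0$ contribute
$$\lesssim\sum_{t\ge1}(2^t\lambda L)^2e^{-2^{t-1}\lambda/10}\lesssim1.$$

Now consider $t_*=0$. Pairs for which $(i\ i')\in G$ contribute at most $\sqrt2\,T\le\sqrt2\,\Phi$. For any other pair, the event $i,i'\in S^J$ requires an $8\delta_J$-symmetry in $K$ other than the identity and $(i\ i')$. Some different pair of coordinates in $U_0$ must then be within $8\delta_J$ of each other. This has conditional probability $O(n_1^22^{-J})$. Summing over the pairs in $U_0$ gives $O(1)$.

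Thus $I_2\lesssim\Phi$, and Lemma A.1 yields $A(G)\lesssim\lambda^9\Phi\lesssim\Phi\,(\log2L)^9$.

Finally, we may instead use only the coarse part, with $R_z=U_{t_*}$ in every case. The same estimates give $I_1\lesssim\sqrt{\lambda L}$ and $I_2\lesssim(\lambda L)^2$. Hence $A(G)\lesssim(L\log 2L)^2$, completing the proof of Theorem 2.5. ∎

## B Proof of Proposition 2.6

Each generator fixes $y_q$ independently with probability $q^{-2}$. By Jensen's inequality $\Phi(G)\le\sqrt k$, with equality at $q=1$.

Write $x=(x^1,\dots,x^k)$, where the $c$th generator acts on $x^c\in(0,1)^4$. Put $h=1+\lfloor\log_4k\rfloor$. Let $\ell_c$ be the largest $j<h$ for which this generator preserves the dyadic cube of side $2^{-j}$ containing $x^c$.

For $j<h$ we have $\mathbb P(\ell_c\ge j)=4^{-j}$, so $\mathbb E\,4^{\ell_c}\le h$. The event
$$E_c=\Big\{\sum_{c'\ne c}4^{\ell_{c'}}\le2kh\Big\}$$
is independent of $x^c$ and has probability at least $1/2$.

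Take a fundamental domain of finite wall area. Let $\omega$ be the sum of the perimeter measures of its translates, and let $\nu_c$ be the component of the unit normal in the $c$th factor.

Fix all components other than $x^c$. In any preserved four-dimensional cube, each translate occupies at most half of the volume. Applying (1) on these slices and integrating gives
$$\int|\nu_c|\,\mathbf 1_{\{\ell_c\ge j\}}\mathbf 1_{E_c}\,d\omega\gtrsim2^{-j}\qquad(0\le j<h).$$
Multiply by $2^j$ and sum over $j$ and $c$ to obtain
$$\int\sum_c|\nu_c|\,2^{\ell_c}\mathbf 1_{E_c}\,d\omega\gtrsim kh.$$

If any $E_c$ holds, then $\sum_c4^{\ell_c}\le3kh$. The Cauchy–Schwarz inequality therefore bounds the integrand by $\sqrt{3kh}$ everywhere. It follows that $\omega(X)\gtrsim\sqrt{kh}$. Since $\omega(X)$ is at most twice the wall area, $A(G)\gtrsim\sqrt{k\log k}$. ∎
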